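# CPTP-SSM Revisited: Expressivity and Stability by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

CPTP-SSM is a selective state-space model whose states are density matrices and whose transitions are quantum channels. Its main theoretical result states that one stable head can permute, merge, rotate, and mix states, and it relates these abilities to the qudit dimension and the Kraus rank. We give a simpler proof of the full result, with the same dimensions and rank bounds. Counting the displacements of a finite map handles permutations, merges, and automata at once. The rank of one matrix handles both mixing and reversibility. Counting five eigenvalues in four dimensions shows that qubit heads cannot encode $S_5$, with no case distinction and no classification of finite rotation groups. Beyond elementary linear algebra and topology, the only imported fact is that the icosahedron has rotation group $A_5$.

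## 1 Introduction

What a state-space model (SSM) can track depends on the transitions that its inputs may select (Merrill et al., 2024). Anonymous (2026) proposed CPTP-SSM, in which these transitions are completely positive trace-preserving (CPTP) maps. We refer to that work as the source paper.

The main result of the source paper is an expressivity and stability guarantee, stated in its Propositions 1–3. Its Propositions 4 and 5 complete the result by identifying the reversible transitions and separating qubit heads from larger ones. The proofs build four separate families of Kraus operators and cite both the Kraus theorem and the double cover of $SO(3)$. The separation also uses the normal subgroups of $S_5$, the characterization of reversible channels, and the finite subgroups of $SO(3)$ and $O(2)$.

We prove all five propositions with less machinery, organized around three elementary counts. We also prove the two other numbered statements of the source paper, the Kraus theorem and a lemma on the minimal state dimension, so that none of its results is assumed. These seven statements keep their original numbers. The techniques are classical and are credited in Appendix B. Our contribution is the shorter route through them.

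## 2 Background

### 2.1 Density Matrices and Quantum Channels

Let $\mathcal D_d$ be the set of states, that is, positive semidefinite $d\times d$ matrices of trace one. It spans $\mathbb C^{d\times d}$, and its extreme points are the states of rank one. Indeed, the spectral theorem splits any state of higher rank, while states that average to $vv^\dagger$ must vanish on $v^\perp$.

Fix a basis $\Lambda_i$ of the traceless Hermitian matrices with $\operatorname{Tr}(\Lambda_i\Lambda_j)=2\delta_{ij}$. The Bloch vector $\mathbf x$ of a state is defined by

$$\rho(\mathbf x)=I/d+\Lambda(\mathbf x)/2,\qquad \Lambda(\mathbf x)=\sum_i x_i\Lambda_i. \tag{1}$$

For $d=2$ we take the Pauli matrices, which satisfy

$$\Lambda(\mathbf x)\Lambda(\mathbf y)+\Lambda(\mathbf y)\Lambda(\mathbf x)=2(\mathbf x\cdot\mathbf y)I. \tag{2}$$

The traceless matrix $\Lambda(\mathbf x)$ therefore has eigenvalues $\pm\|\mathbf x\|_2$. Hence the qubit states form the unit ball, and the trace norm satisfies

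$$\|\rho(\mathbf x)-\rho(\mathbf y)\|_1=\|\mathbf x-\mathbf y\|_2. \tag{3}$$

A channel is a trace-preserving linear map $\Phi$ on $\mathbb C^{d\times d}$ such that every $\Phi\otimes\mathrm{id}_n$ preserves positive semidefiniteness. We write $\mathrm{Ad}_K[X]=KXK^\dagger$.

**Theorem 1 (Kraus).** *The channels are exactly the sums $\sum_\ell\mathrm{Ad}_{K_\ell}$ with $\sum_\ell K_\ell^\dagger K_\ell=I$. No channel needs more than $d^2$ terms.*

The least number of terms is the Kraus rank, and $\mathcal C_{d,r}$ denotes the channels of Kraus rank at most $r$.

### 2.2 CPTP-SSM

A head with parameters $(d,r)$ maps its input affinely to matrices $Z_1,\dots,Z_r$. It then applies the channel with operators $K_\ell=Z_\ell S^{-1/2}$, where $S=\sum_\ell Z_\ell^\dagger Z_\ell\succ0$. In the coordinates (1), the update is an affine recurrence $\mathbf x_t=\mathbf A_t\mathbf x_{t-1}+\mathbf b_t$.

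With one-hot inputs, each symbol can be assigned any channel in $\mathcal C_{d,r}$. Set the bias to zero and store the Kraus operators, padded with zeros, in that symbol's column of the input map. Then $S=I$, and normalization changes nothing.

## 3 Method

### 3.1 State Tracking Requirements

We use the definitions of the source paper. Let $\mathcal F$ be a family of transitions.

- $\mathcal F$ **tracks a group** $G$ if it contains the image of an injective homomorphism from $G$, which must be continuous when $G$ is a topological group.
- $\mathcal F$ **tracks merge** on a finite set of states if, for any two of them, some member sends the first to the second and fixes all states of the set except the first.
- $\mathcal F$ **tracks mixing** if it contains $\int\Phi\,d\nu(\Phi)$ for each probability measure $\nu$ on $\mathcal F$.
- A head has **state invariance** if the transitions selected by any bounded input set preserve a common compact set with nonempty interior.

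An **exact encoding** of a finite group $G$ by independent heads gives each head states $\tau_g$ and channels $\Phi_g$ with $\Phi_g[\tau_h]=\tau_{gh}$ for all $g,h\in G$. Distinct group elements must receive distinct states in at least one head.

The following lemma motivates the qubit as the smallest head.

**Lemma 1 (State minimality).** *If a connected non-abelian group consists of affine automorphisms of a compact convex body $B\subset\mathbb R^k$, then $k\ge3$. When $k=3$, there are affine coordinates in which $B$ is a ball and the closure of the group is $SO(3)$.*

### 3.2 Three Counts

For a finite set $Q$ with $d=|Q|$, let $\rho_q=|q\rangle\langle q|$ be the basis states.

**Lemma 2 (Displacement count).** *Let $Q$ be a finite group and $f\colon Q\to Q$ any map. If the displacement $f(q)q^{-1}$ takes $r$ distinct values, then some $\Phi_f\in\mathcal C_{d,r}$ sends each $\rho_q$ to $\rho_{f(q)}$.*

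For the second count, put $\omega=\sum_q|q\rangle\otimes|q\rangle$. The Choi matrix of a linear map $\Phi$ is the $d^2\times d^2$ matrix

$$J(\Phi)=(\Phi\otimes\mathrm{id})[\omega\omega^\dagger]=\sum_{p,q}\Phi\big[|p\rangle\langle q|\big]\otimes|p\rangle\langle q|. \tag{4}$$

**Lemma 3 (Rank count; Choi, 1975).** *A trace-preserving linear map $\Phi$ is a channel if and only if $J(\Phi)\succeq0$. Its Kraus rank is then the rank of $J(\Phi)$.*

The third count involves no positivity at all.

**Lemma 4 (Eigenvalue count).** *In a complex vector space of dimension at most four, let vectors $\tau_g$ and linear maps $L_g$ satisfy $L_g\tau_h=\tau_{gh}$ for all $g,h\in S_5$. If $\sum_g\tau_g\ne0$, then $\tau_c=\tau_e$ for every 5-cycle $c$.*

### 3.3 Expressivity and Stability

We now state the main result, with $\mathcal F=\mathcal C_{d,r}$. All proofs are in Appendix A.

**Proposition 1 (Permutation and merge).** *Take $d=|Q|$. If $Q$ is a group, $\mathcal F$ tracks it at $r=1$ through its regular representation. For arbitrary $Q$, $\mathcal F$ tracks merge on the states $\rho_q$ at $r=2$. At $r=d$, every deterministic automaton with state set $Q$ is run exactly by one head with one-hot inputs and an affine readout.*

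**Proposition 2 (Rotation and mixing).** *At $r=1$, $\mathcal F$ tracks every group that has a continuous injective homomorphism into $PU(d)=\mathrm U(d)/\mathrm U(1)$. At $r=d^2$, it tracks mixing. Any mixture of $m$ unitary channels has Kraus rank at most $\min(m,d^2)$. Finally, $PU(2)\cong SO(3)$, so one qubit tracks $SO(3)$ and $\mathcal C_{2,4}$ contains all mixtures of rotations.*

**Proposition 3 (Stability).** *The set $\mathcal D_d$ gives state invariance for all inputs. No channel increases $\|\rho-\rho'\|_1$, and unitary channels preserve it. For $d=2$ and fixed inputs, $\|\mathbf A_t\|_2\le1$ and $\|\partial\mathbf x_T/\partial\mathbf x_t\|_2\le1$ for all $t\le T$.*

**Proposition 4 (Reversible transitions).** *The channels whose inverses are channels are exactly the maps $\mathrm{Ad}_U$ with $U$ unitary. They have Kraus rank one and form a copy of $PU(d)$.*

**Proposition 5 (Finite group encodings).** *At $r=1$, one head exactly encodes $A_5$ with $d=2$ and $S_5$ with $d=4$. No finite collection of independent qubit heads exactly encodes $S_5$, at any Kraus rank.*

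## 4 Comparison

Table 1 lists the ingredients of the two proofs.

| Statement | Source paper | This paper |
|---|---|---|
| Proposition 1 | Three constructions, verified separately | One formula, verified once |
| Proposition 2, mixing | Cited Kraus theorem and a fourth construction | Positivity and rank of $J$ |
| Proposition 2, qubits | Cited double cover of $SO(3)$ | Identity (2) |
| Proposition 3 | Positive and negative parts | Spectral decomposition, the same in substance |
| Proposition 4 | Products of two Kraus families, operators preserving all rays, inversion, rescaling | The image of one extreme point |
| Proposition 5, impossibility | Quotients of $S_5$, cases by dimension, Proposition 4, finite subgroups of $SO(3)$ and $O(2)$ | Five eigenvalues in four dimensions |
| Lemma 1, $k\ge3$ | Closure, norm bound, Haar averaging | One covariance matrix |

Table 1: **Ingredients of the proofs.** The largest reduction is in Proposition 5, the part with the longest chain of dependencies.

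**Other proofs of the $S_5$ obstruction.** Recent arguments pass through a finite matrix group that maps onto $S_5$ (Siems et al., 2026), a group law for rotation heads (Jia, 2026), or the sections of $U(1)^m\times SU(2)^n$ (Shikder et al., 2026). They address broader notions of tracking, in which several hidden states may stand for one group element. For the exact encodings of Proposition 5, Lemma 4 needs no such reduction, no norm bound, and no knowledge of rotation groups.

## 5 Conclusion

The expressivity and stability guarantees of CPTP-SSM follow from three counts, the Pauli identity, and the triangle inequality. The proof also shows that qubit heads fail to encode $S_5$ because of their dimension alone. Replacing channels by arbitrary linear maps on $\mathbb C^{2\times2}$ would not help.

**Limitations and future work.** For Theorem 1 and Proposition 3 we give the standard arguments and claim no improvement on them. The gain in Propositions 1 and 2 is modest, since their original proofs were already short. Like the source paper, we assume exact arithmetic and do not decide whether heads with $d=3$ can encode $S_5$.

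## A Proofs and Additional Results

### A.1 The Three Counts

*Proof of Lemma 2.* Let $P_g$ be the unitary $|q\rangle\mapsto|gq\rangle$, and let $\Pi_g$ be the orthogonal projection onto the span of those $|q\rangle$ with $f(q)=gq$. Define $\Phi_f$ by the operators

$$K_g=P_g\Pi_g, \tag{5}$$

of which exactly $r$ are nonzero. Each $q$ has exactly one displacement, so $\sum_gK_g^\dagger K_g=\sum_g\Pi_g=I$ and $\Phi_f[\rho_q]=\rho_{f(q)}$. □

*Proof of Lemma 3 and Theorem 1.* By (4), $J$ is linear and injective. The map $K\mapsto v_K=(K\otimes I)\omega$ lists the entries of $K$, so it is a bijection onto $\mathbb C^d\otimes\mathbb C^d$. Since $J(\mathrm{Ad}_K)=v_Kv_K^\dagger$,

$$\Phi=\sum_{\ell=1}^s\mathrm{Ad}_{K_\ell}\quad\Longleftrightarrow\quad J(\Phi)=\sum_{\ell=1}^s v_{K_\ell}v_{K_\ell}^\dagger. \tag{6}$$

Complete positivity gives $J(\Phi)\succeq0$. If $J(\Phi)\succeq0$, the spectral theorem gives the right side of (6) with $s=\operatorname{rank}J(\Phi)\le d^2$, and no smaller $s$ is possible. The left side in turn implies complete positivity, because $\mathrm{Ad}_K\otimes\mathrm{id}=\mathrm{Ad}_{K\otimes I}$. Finally, $\operatorname{Tr}\Phi[X]=\operatorname{Tr}(X\sum_\ell K_\ell^\dagger K_\ell)$, so $\Phi$ preserves traces exactly when $\sum_\ell K_\ell^\dagger K_\ell=I$. □

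*Proof of Lemma 4.* Restrict all maps to the span of the $\tau_g$. There $L_gL_h=L_{gh}$ and $L_e=\mathrm{id}$, since both identities hold on the spanning vectors. Thus $L_c^5=\mathrm{id}$, so $L_c$ is diagonalizable and its eigenvalues are fifth roots of unity.

The 5-cycles $c$ and $c^2$ are conjugate in $S_5$, so $L_c$ is similar to $L_c^2$ and its spectrum is closed under squaring. An eigenvalue $\zeta\ne1$ would therefore give the four distinct eigenvalues $\zeta,\zeta^2,\zeta^4,\zeta^3$. The fixed vector $\sum_g\tau_g$ would give a fifth, which the dimension forbids. Hence $L_c=\mathrm{id}$ and $\tau_c=L_c\tau_e=\tau_e$. □

### A.2 Proof of Proposition 1

Give $Q$ a cyclic group law if it has none. A left translation has one displacement, a merge has two, and any map has at most $d$. Lemma 2 therefore gives all three rank bounds.

For translation by $g$, the channel (5) is $\mathrm{Ad}_{P_g}$. It is multiplicative in $g$, and it determines $g$ because it sends $\rho_e$ to $\rho_g$.

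For an automaton with transition function $\delta$, let the symbol $\sigma$ select $\Phi_{\delta(\cdot,\sigma)}$ as in Section 2.2. Started at $\rho_{q_0}$, the head is at $\rho_{q_t}$ after $t$ steps. The diagonal of this matrix is the indicator of $q_t$, and it is affine in $\mathbf x_t$ by (1). □

### A.3 Proof of Proposition 2

*Rotation.* The continuous homomorphism $U\mapsto\mathrm{Ad}_U$ has as its kernel the unitaries that commute with every matrix, namely the scalars. It thus induces a continuous injective homomorphism $PU(d)\to\mathcal C_{d,1}$. Compose this with the given homomorphism.

*Mixing.* The Choi matrices of channels are positive semidefinite with trace $d$, so they are bounded and every average exists. Averaging retains trace preservation and $J\succeq0$. By Lemma 3, the average lies in $\mathcal C_{d,d^2}$. For a mixture of $m$ unitary channels, $J$ is a sum of $m$ matrices of rank at most one, so its rank is also at most $m$.

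*Qubits.* The map $\mathrm{Ad}_U$ fixes $I/2$ and preserves the trace norm. By (3), it acts on Bloch vectors as an orthogonal matrix. The determinant is one because $\mathrm U(2)$ is connected. For a unit vector $\mathbf n$, identity (2) shows that $\Lambda(\mathbf n)$ is unitary and that

$$\Lambda(\mathbf n)\Lambda(\mathbf x)\Lambda(\mathbf n)=\Lambda\big(2(\mathbf n\cdot\mathbf x)\mathbf n-\mathbf x\big).$$

This is the half-turn about $\mathbf n$. A rotation through $\theta$ is the product of two half-turns whose axes are perpendicular to its own and meet at angle $\theta/2$. So $PU(2)\to SO(3)$ is a continuous bijective homomorphism of compact groups, and hence an isomorphism. □

### A.4 Proof of Proposition 3

A channel preserves positivity and trace, so it preserves $\mathcal D_d$. In Bloch coordinates this set is compact and has $I/d$ as an interior point.

Write the spectral decomposition of $\rho-\rho'$ as $\sum_i\lambda_i\pi_i$, with rank-one states $\pi_i$. Each $\Phi[\pi_i]$ is a state and so has trace norm one. Therefore

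$$\|\Phi[\rho]-\Phi[\rho']\|_1\le\sum_i|\lambda_i|=\|\rho-\rho'\|_1.$$

A unitary channel preserves eigenvalues, which gives equality.

For $d=2$, equation (3) now shows that every channel is 1-Lipschitz on the unit ball, so its linear part has norm at most one. Both $\mathbf A_t$ and $\partial\mathbf x_T/\partial\mathbf x_t$ are linear parts of channels, the latter of the composite of steps $t+1,\dots,T$. □

### A.5 Proof of Proposition 4

If $\Phi$ and $\Phi^{-1}$ are channels, then $\Phi\otimes\mathrm{id}$ is an affine bijection of $\mathcal D_{d^2}$ and so preserves extreme points. It sends the extreme point $\omega\omega^\dagger/d$ to $J(\Phi)/d$, which therefore has rank one. By Lemma 3, $\Phi=\mathrm{Ad}_U$ with $U^\dagger U=I$.

Conversely, $\mathrm{Ad}_{U^\dagger}$ inverts $\mathrm{Ad}_U$. Appendix A.3 identified the group of these maps with $PU(d)$. □

### A.6 Proof of Proposition 5

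*Impossibility.* In an encoding of $S_5$, the states of each qubit head lie in the four-dimensional space $\mathbb C^{2\times2}$, and their sum has trace $120$. By Lemma 4, no head distinguishes a 5-cycle from the identity.

*Encoding $A_5$.* The rotations of a regular icosahedron form a subgroup of $SO(3)$ isomorphic to $A_5$ (Artin, 2011). By Proposition 2, they are unitary qubit channels. Take $\tau_g=\rho(g\mathbf x)$, where $\mathbf x$ is a unit vector on none of the finitely many rotation axes. These 60 states are distinct.

*Encoding $S_5$.* Permuting coordinates gives a unitary action on $\{z\in\mathbb C^5:\sum_iz_i=0\}\cong\mathbb C^4$. Take $\psi=(1,2,3,4,-10)/\sqrt{130}$ and $\tau_g=(g\psi)(g\psi)^\dagger$. The entries of $\psi$ have distinct moduli, so these 120 states are distinct. □

In both encodings the states have rank one. The group element $g$ is thus recovered as the unique $h$ that maximizes the affine score $\operatorname{Tr}(\tau_h\rho)$ at $\rho=\tau_g$.

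### A.7 State Minimality

*Proof of Lemma 1.* Let $X$ be uniform on $B$. Its covariance is nonsingular because $B$ has interior, so we may choose affine coordinates with $\mathbb EX=0$ and $\mathbb E[XX^\top]=I$. An affine automorphism $x\mapsto Ax+b$ of $B$ preserves the law of $X$, which forces $b=0$ and $AA^\top=I$. A connected group of such maps lies in $SO(k)$, and $SO(k)$ is abelian for $k\le2$.

Now let $k=3$, and let $H$ be the closure of the group. The rotation angle in $[0,\pi]$ is continuous and nonconstant on the connected set $H$, so some element turns through an irrational multiple of $\pi$. Being closed, $H$ contains all rotations about that element's unit axis $\mathbf n$.

The orbit $H\mathbf n$ is connected, and it is not a single point because $H$ is non-abelian. It is also invariant under the rotations about $\mathbf n$, so it contains a spherical cap around $\mathbf n$. By homogeneity the orbit is open in the sphere. It is compact as well, so it is the whole sphere. A transitive subgroup that contains a full point stabilizer is all of $SO(3)$. Finally, $B$ is the convex hull of the orbit of a point of $B$ farthest from the origin, which is a ball. □

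## B Related Work

**Channels from finite maps.** The simulation of classical automata by channels is standard (Say & Yakaryılmaz, 2014). Quillen & Skerrett (2023) build a channel from any partition of $Q$ into sets on which $f$ is injective. Formula (5) is their construction for the partition by displacement. This choice makes completeness immediate and gives the bounds $1$, $2$, and $d$ together.

**Structure of channels.** Theorem 1 is due to Kraus (1983) and Choi (1975), and the proof given here is Choi's. Trace-norm contraction is textbook material (Nielsen & Chuang, 2010). Proposition 4 is also well known, with proofs through Kraus operators in Nayak & Sen (2007) and Valle & Rizzuti (2025). Our proof applies the familiar fact that reversible maps preserve pure states to the Choi state, and we claim no priority for it.

**Group tracking.** The observation behind Lemma 4, that a permutation is conjugate to its powers of exponent coprime to its order, is the usual reason why symmetric groups have rational characters (Serre, 1977). Among the recent obstructions discussed in Section 4, that of Shikder et al. (2026) is closest in spirit. It uses the outer automorphism of $A_5$, which our conjugation of $c$ to $c^2$ also realizes. The representations in Propositions 1 and 5 and the one-hot selection of channels are those of the source paper.

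**Geometry.** Generating rotations by half-turns is classical quaternion geometry (Coxeter, 1946). The coordinates in the proof of Lemma 1 are the isotropic position of a convex body (Milman & Pajor, 1989).
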